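# A Short Proof of the Partition Tree Weighting Redundancy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the redundancy theorem of Veness, White, Bowling and György for Partition Tree Weighting. The proof halves segments until every change point starts one, and then sums a single linear inequality. It needs no merging of trees, no extension of the base redundancy bound $g$ to real arguments, and no monotonicity property of $a\mapsto a\,g(b/a)$. The theorem is recovered with its original constants, as a special case of a slightly more general statement.

## 1 Introduction

A compressor built for stationary data can fail badly when the statistics of its input change. A standard remedy is to restart the model from time to time and to average over the possible restart schedules. Willems [2] averaged over all schedules, at quadratic cost, and later methods [3, 4, 5] save time by keeping only some of them. The Partition Tree Weighting (PTW) method of Veness et al. [1] keeps the schedules that arise from repeated halving, and gives them the prior of Context Tree Weighting [6].

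The main result about PTW, Theorem 1 of [1], converts a redundancy bound for the base model into a redundancy bound against piecewise stationary sources. The shortest proof we know of is the original one. It builds a tree for each change point, merges these trees, and applies two separate consequences of concavity to the result. A second route mentioned in [1] goes through the analysis of György et al. [5] and needs the same merging lemma. The later bandit version of the theorem [7] is obtained by adapting the original argument. Pasteris et al. [8] prove a related bound for convex losses by induction over the same kind of tree, but for a different algorithm and for base regret of square-root order.

Here we prove the theorem directly from the definitions, with no auxiliary lemmas. As in [1], we compare the mixture with one of its terms, since the statement itself refers to that term. The tools are classical. Halving until every piece is homogeneous is standard for dyadic regression trees (see, for example, [9]), and the resulting pieces are the "fundamental vertices" of [8]. Bounding a concave function by a supporting line is the usual way to prove Jensen's inequality. The savings come from two choices: we do all the halving inside one partition, and we pad that partition with empty pieces before using concavity.

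## 2 Background

We mostly keep the notation of [1]. Logarithms are binary, and $x_{1:n}$ is a string over a finite alphabet. Substrings are truncated at $n$, so $x_{a:b}$ means $x_{a:\min(b,n)}$, which is the empty string $\epsilon$ when $a>\min(b,n)$. We write $x_{<a}$ for $x_{1:a-1}$ and $|z|$ for the length of a string $z$.

**Sources.** A source $\nu$ assigns probabilities to strings so that $\nu(\epsilon)=1$ and $\nu(y)=\sum_u\nu(yu)$, where $u$ ranges over the alphabet. When $\nu(y)>0$, we put $\nu(z\mid y):=\nu(yz)/\nu(y)$.

**Temporal Partitions.** The segment $(a,b)$ consists of the times $a,\dots,b$, and $\mathcal T_n$ is the set of partitions of $\{1,\dots,n\}$ into segments. The *change points* of a partition $\mathcal P$ are the first indices of its segments, other than $1$. There are $|\mathcal P|-1$ of them. A partition $\mathcal P'$ *refines* $\mathcal P$ if each change point of $\mathcal P$ starts a segment of $\mathcal P'$.

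**Piecewise Stationary Sources.** A partition $\mathcal P\in\mathcal T_n$, with a source $\nu_c$ for each segment $(c,e)\in\mathcal P$, defines

$$
\mu(x_{1:j}):=\prod_{(c,e)\in\mathcal P}\nu_c\big(x_{c:\min(e,j)}\big),\qquad j\le n .
$$

If $(a,b)$, truncated at $n$, lies inside $(c,e)\in\mathcal P$, then cancelling common factors gives

$$
\mu(x_{a:b}\mid x_{<a})=\nu_c(x_{a:b}\mid x_{c:a-1}). \tag{1}
$$

**Redundancy.** The redundancy of a model $\rho$ against $\mu$ on $x_{1:n}$ is $\log\mu(x_{1:n})-\log\rho(x_{1:n})$. We say that $\rho$ has *redundancy at most $g$ on a class $\mathcal G$* if the bound holds on every stretch of data produced by a member of the class. That is,

$$
\nu(z\mid y)\le 2^{g(|z|)}\rho(z)\qquad\text{for all }\nu\in\mathcal G\text{ and all strings }y,z\text{ with }\nu(y)>0. \tag{2}
$$

This is the hypothesis as it is used in the proof in [1]. For bounded memory sources, it says that $g$ is valid whatever the initial context. For memoryless sources, $y$ plays no role. Appendix A shows that the theorem would be false if only $y=\epsilon$ were required.

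A function $g$ on $\{0,1,2,\dots\}$ is *concave* if its increments $g(\ell+1)-g(\ell)$ are non-increasing.

## 3 Partition Tree Weighting

We recall the two definitions from [1] that the theorem needs, and then prove it.

### 3.1 Model Class

**Definition 1.** A *partition tree* with depth parameter $d$ has root $(1,2^d)$, and each of its nodes either is a leaf or has its two halves as children. The leaves form a *binary temporal partition*. The set of all such partitions is $\mathcal C_d$.

To *halve* a segment of length at least two is to give that leaf its two children. This keeps the partition in $\mathcal C_d$, and it adds one segment and two nodes.

### 3.2 Coding Distribution

For $\mathcal Q\in\mathcal C_d$, let $\Gamma_d(\mathcal Q)$ count the nodes of its tree at depth less than $d$. For a base model $\rho$ and $n\le 2^d$,

$$
\mathrm{PTW}_d(x_{1:n}):=\sum_{\mathcal Q\in\mathcal C_d}2^{-\Gamma_d(\mathcal Q)}\prod_{(a,b)\in\mathcal Q}\rho(x_{a:b}). \tag{3}
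$$

### 3.3 Theoretical Properties

**Theorem 1.** *Let $\rho$ have redundancy at most $g$ on $\mathcal G$, where $g$ is non-decreasing and concave with $g(0)=0$. Let $\mu$ be piecewise stationary, with partition $\mathcal P\in\mathcal T_n$ and sources from $\mathcal G$, and let $n\le2^d$. Then $\mathcal P$ has a refinement $\mathcal P'\in\mathcal C_d$ such that, for every integer $K>(|\mathcal P|-1)d$ and every $x_{1:n}$ with $\mu(x_{1:n})>0$,*

$$
\log\mu(x_{1:n})-\log\mathrm{PTW}_d(x_{1:n})\le\Gamma_d(\mathcal P')+K\,g\!\left(\left\lceil\frac nK\right\rceil\right)
\qquad\text{and}\qquad
\Gamma_d(\mathcal P')\le 2K-1 .
$$

Taking $d=\lceil\log n\rceil$ and $K=|\mathcal P|(\lceil\log n\rceil+1)$ gives both assertions of Theorem 1 of [1].

*Proof.* Start from the partition $\{(1,2^d)\}$. For each change point $t$ of $\mathcal P$ in turn, keep halving the segment that contains $t$ until $t$ is its first index. At most $d$ halvings are needed, since that many leave a segment of length one. Halving never removes a boundary, so after at most $(|\mathcal P|-1)d\le K-1$ halvings in total we reach a refinement $\mathcal P'\in\mathcal C_d$ of $\mathcal P$. We began with one segment and one node, so $|\mathcal P'|\le K$ and $\Gamma_d(\mathcal P')\le2K-1$.

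List the lengths of the strings $x_{a:b}$ for $(a,b)\in\mathcal P'$, and append zeros to obtain exactly $K$ numbers $\ell_1,\dots,\ell_K$. Their sum is $n$. Put $L:=\lceil n/K\rceil$ and $\beta:=g(L+1)-g(L)\ge0$. The increments of $g$ are at least $\beta$ before $L$ and at most $\beta$ from $L$ on, so $g(\ell)\le g(L)+\beta(\ell-L)$ for every integer $\ell\ge0$. Therefore

$$
\begin{aligned}
\log\frac{\mu(x_{1:n})}{\mathrm{PTW}_d(x_{1:n})}-\Gamma_d(\mathcal P')
&\le\sum_{(a,b)\in\mathcal P'}\log\frac{\mu(x_{a:b}\mid x_{<a})}{\rho(x_{a:b})}\\
&\le\sum_{i=1}^K g(\ell_i)\\
&\le K g(L)+\beta(n-KL)\;\le\;K g(L).
\end{aligned}
$$

The first line keeps only the term $\mathcal P'$ of (3) and applies the chain rule to $\mu$. The second uses (1) and (2), which apply because $\mathcal P'$ refines $\mathcal P$; empty strings and appended zeros contribute $g(0)=0$. The third sums the linear bound and uses $n\le KL$. ∎

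**Comparison with the original proof.** The partition $\mathcal P'$ is the one used in [1], so the term $\Gamma_d(\mathcal P')$ has the same value. Indeed, both constructions split exactly those dyadic segments $(a,b)$ with $a<t\le b$ for some change point $t$. The table lists the steps that are no longer needed.

| Steps in [1] | Replacement |
|---|---|
| Build one tree per change point and merge the trees. Check that the result lies in $\mathcal C_d$ and refines $\mathcal P$ (left to the reader there). | One partition is halved in place and never leaves $\mathcal C_d$. |
| Count the leaves by a union bound, then bound the nodes in terms of the leaves. | Both counts are read off the number of halvings. |
| Extend $g$ to real arguments (implicit there) and apply Jensen's inequality. Use that $a\,g(b/a)$ is non-decreasing in $a$ (stated without proof there). Round the argument up. | One linear inequality is summed over exactly $K$ integers. |

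## 4 Applications

Both corollaries of [1] follow by taking $d=\lceil\log n\rceil$ and $K=|\mathcal P|(d+1)$ below. The smaller value $K=(|\mathcal P|-1)d+1$ is also allowed.

**Piecewise Bernoulli Sources.** The Krichevsky–Trofimov estimator [10] has redundancy at most $\frac12\log\ell+1$ against every Bernoulli source, on every binary string of length $\ell\ge1$ [6]. With $g(0):=0$, this bound has the positive, decreasing increments $1,\frac12,\frac12\log\frac32,\dots$, so Theorem 1 applies.

**Corollary 1.** *With this base model, the redundancy of $\mathrm{PTW}_d$ against a piecewise Bernoulli source with partition $\mathcal P$ is at most*

$$
\Gamma_d(\mathcal P')+\frac K2\log\left\lceil\frac nK\right\rceil+K
$$

*for every integer $K>(|\mathcal P|-1)d$.*

**Tracking.** Let $\rho=\sum_{\nu\in\mathcal M}w_\nu\nu$ be a mixture of finitely many models of memory $k$, with positive weights, and put $\kappa:=\max_\nu\log(1/w_\nu)$. A switching model uses one member of $\mathcal M$ on each segment of a partition $\mathcal P$. As in [1], the members of $\mathcal M$, both in $\rho$ and in the switching model, receive the $k$ symbols before a segment as their initial context.

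**Corollary 2.** *With this base model, the redundancy of $\mathrm{PTW}_d$ against a switching model with partition $\mathcal P$ is at most $(2+\kappa)K-1$ for every integer $K>(|\mathcal P|-1)d$.*

*Proof.* The proof of Theorem 1 uses (1) and (2) only to bound each summand by $g(\ell_i)$. In every context we have $\nu\le2^\kappa\rho$ for all $\nu\in\mathcal M$, so that bound holds with $g(0)=0$ and $g(\ell)=\kappa$ for $\ell\ge1$. This $g$ is non-decreasing and concave, and the total is at most $2K-1+\kappa K$. ∎

## 5 Extensions

The proof needs only that $K$ exceeds the number of halvings performed. The halved segments at depth $j$ are disjoint and each contains a change point, so there are at most $\min(2^j,|\mathcal P|-1)$ of them. Theorem 1 therefore holds for every integer

$$
K>\sum_{j=0}^{d-1}\min\big(2^j,\,|\mathcal P|-1\big),
$$

which is useful when change points are frequent. Counts of this kind are familiar for dyadic regression trees [9].

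## 6 Conclusion

The redundancy theorem for PTW rests on two facts: a change point costs at most $d$ halvings, and a concave sequence lies below its supporting lines. Applied to a single padded partition, these facts give the bound of Veness et al. in full, for any depth large enough to hold the data.

## Appendix A. The Role of the Initial Context

This appendix is not used in the proof. It shows that the hypothesis of Theorem 1 of [1] cannot be read as (2) with $y=\epsilon$ only.

Let $\rho$ draw its first symbol uniformly from $q\ge2$ letters and then repeat it forever. This is a stationary source of memory one. With $\mathcal G=\{\rho\}$, the case $y=\epsilon$ of (2) holds with $g=0$.

Take $n=4$, $d=2$, $\mathcal P=\{(1,1),(2,4)\}$ and $x_{1:4}=0111$, so that $\mu(x_{1:4})=q^{-2}$. Only two partitions contribute to (3): the partition $\{(1,1),(2,2),(3,4)\}$ and the partition into singletons. Each has weight $1/8$, so

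$$
\mathrm{PTW}_2(x_{1:4})=\tfrac18\left(q^{-3}+q^{-4}\right).
$$

The redundancy is thus $3+\log\frac{q^2}{q+1}$, which exceeds $3$ and is unbounded in $q$. With $g=0$, however, the claimed bound would be $\Gamma_2(\mathcal P')\le3$.
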